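# Limits to Improving on Monte Carlo Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

One Monte Carlo sample can be reweighted to estimate the normalizing constants of many distributions in a model, provided it covers them all. Geyer (1991) recommended sampling a mixture of distributions in the model and left open whether some other distribution could do much better. We determine how much better, for independent draws and a set of targets that is finite or satisfies a compactness condition. In a one-parameter exponential family, leaving the mixtures raises the worst-case effective sample size by a factor of at most $(4+3\sqrt2)/8=1.0303\ldots$, and this constant is exact.

We then allow adaptive sampling and arbitrary estimators, taking the dominating measure to be known only within a factor of two. In any family, if some procedure estimates log ratios of normalizing constants to within a small $\epsilon$ from $n$ draws, then reweighting one fixed mixture has error $O(\epsilon)$ from $n/\epsilon+\epsilon^{-2}$ draws. In a one-parameter exponential family $n+\epsilon^{-2}$ draws suffice. With two parameters the factor $1/\epsilon$ cannot be avoided. For each small $\epsilon$ we construct a two-parameter exponential family with bounded statistic in which $O(\epsilon^{-2})$ draws from a suitable distribution are enough, while every procedure that samples from mixtures, reverse logistic regression included, needs order $\epsilon^{-3}$. Fixed bivariate generalized hyperbolic families, with every parameter value a target, give all exponents strictly between 2 and 3.

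## 1 Introduction

Many statistical models are specified by nonnegative functions $h_\theta$, $\theta\in\Lambda$, whose integrals cannot be calculated. The densities with respect to a $\sigma$-finite measure $\mu$ are

$$f_\theta(x)=\frac{h_\theta(x)}{z(\theta)},\qquad z(\theta)=\int h_\theta\,d\mu ,$$

and we write $P_\theta$ for the corresponding distribution and $P_\theta\phi$ for $\int\phi f_\theta\,d\mu$. In a $d$-parameter exponential family, $h_\theta(x)=e^{\langle\theta,t(x)\rangle}$ and $\Lambda$ consists of all $\theta\in\mathbb R^d$ with $z(\theta)<\infty$.

Likelihood inference over a set $\Theta\subset\Lambda$ of *targets* requires the function $\log[z(\theta)/z(\theta_0)]$, where $\theta_0\in\Theta$ is fixed. Given a sample $X_1,\dots,X_n$ from a density $q$, the reweighting estimate is

$$\hat\ell(\theta)=\log\frac{\sum_i h_\theta(X_i)/q(X_i)}{\sum_i h_{\theta_0}(X_i)/q(X_i)} .\tag{1}$$

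Only a multiple of $q$ need be known. The usual measure of how well $q$ serves is the second moment of the importance weights,

$$v_\theta(q)=\int\frac{f_\theta^2}{q}\,d\mu,\qquad V(q)=\sup_{\theta\in\Theta}v_\theta(q),$$

with $0/0=0$. The number $n/v_\theta(q)$ is the effective sample size for $P_\theta$ (Kong, 1992).

A single distribution in the model seldom covers all the targets. Geyer (1991) therefore proposed a mixture, and introduced reverse logistic regression to estimate the constants in its density. In his discussion he observed that no theory was available for choosing a distribution that is not a mixture, and that his own experiments had found nothing better. He also noted that his Ising example behaved differently with two parameters than with one. We shall see that the number of parameters also decides whether anything much better than a mixture can exist.

By a *mixture* we mean any density $\int f_\theta\,\pi(d\theta)$ with $\pi$ a probability measure on $\Lambda$. The components need not be targets, and there may be infinitely many. Even so, the best density is generally not of this form. By the Cauchy–Schwarz inequality, a weighted sum $\sum_j c_jv_{\theta_j}(q)$ is minimized by

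$$q\propto\Big(\sum_j c_jf_{\theta_j}^2\Big)^{1/2},\tag{2}$$

the center in Sibson's (1969) information radius of order two.

Most later work compares mixtures with their components or with other mixtures. This includes the guarantees of Veach and Guibas (1995) and Owen and Zhou (2000), the optimal weights of He and Owen (2014), and the choice of components in Roy and Evangelou (2019). Madras and Piccioni (1999) analyze mixtures and distributions uniform over energy levels in two examples. Beh and Morio (2026) study optimal densities for several expectations, and find an equal mixture essentially optimal for estimating the probabilities of several events in relative error.

A parallel question arises in data compression. Bayes mixtures attain minimax regret asymptotically in exponential families under regularity conditions (Takeuchi and Barron, 2024), though in general models an exact representation of the optimal code can need negative weights (Barron, Roos and Watanabe, 2014). Ryabko (2018) bounds the loss from replacing an arbitrary predictor by a Bayesian one.

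None of these results says what the restriction to mixtures can cost in Monte Carlo sample size, uniformly over families and target sets. The next section gives upper bounds on that cost, and Section 3 gives examples showing that they are sharp. Throughout, each draw is an exact, fresh draw from the requested distribution, and cost means the number of draws.

## 2 The Cost of Using a Mixture

The constants in this section do not depend on the number of targets. To allow infinitely many we use the following condition.

**Condition A** *For every $\eta>0$ there is a finite $\Theta_0\subset\Theta$ such that each $f_\theta$, $\theta\in\Theta$, is at most $1+\eta$ times some mixture with components in $\Theta_0$.*

This holds when $\Theta$ is finite, and in an exponential family when $t$ and $\Theta$ are bounded. It also holds in a one-parameter exponential family when $\Theta$ is a compact subset of $\Lambda$. To see this, cut $\Theta$ into short closed pieces, keep the extreme points of each, and use the continuity of $z$ and the convexity of $\theta\mapsto e^{\theta t}$.

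### 2.1 Effective Sample Size

Let $V_*$ be the infimum of $V(q)$ over all densities and $V_{\rm mix}$ the infimum over mixtures. Put

$$\kappa=\frac{(1+\sqrt2)^2}{4\sqrt2}=\frac{4+3\sqrt2}{8}=1.0303\ldots$$

**Theorem 1** *In a one-parameter exponential family, under Condition A,*

$$V_{\rm mix}\le\kappa V_* .\tag{3}$$

*If $\Theta$ is finite, then for every density $q$ and every $\eta>0$ there is a mixture $g$ such that $v_\theta(g)\le(\kappa+\eta)v_\theta(q)$ for all $\theta\in\Theta$ simultaneously. No smaller constant is valid in (3), even for two targets on a sample space of five points.*

All proofs are deferred to the appendix.

For $m$ targets in an arbitrary family, replacing the Euclidean norm in (2) by a sum changes it by a factor of at most $\sqrt m$. The main step in Theorem 1 is that in a one-parameter exponential family the factor $\sqrt m$ can be replaced by $\sqrt2$, however many targets there are, if the mixture is chosen properly. No smoothness or approximate normality is assumed, so families with phase transitions are covered.

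### 2.2 Arbitrary Procedures

Theorem 1 leaves room for a competitor that samples adaptively or abandons (1). To bound all competitors we must say what they do not know. Following Geyer (1991) and Kong et al. (2003), we treat the dominating measure as the unknown. In an exponential family one may take $x$ to be the value of the canonical statistic, and the unknown is then the density of states.

We suppose that a rough version $\mu$ of the measure is known, and that the true measure is $(1+\phi)\,d\mu$ for an unknown measurable $\phi$ with $0\le\phi\le1$. The symbols $f_\theta$, $z$, $P_\theta$ and $V$ continue to refer to $\mu$. The quantity to be estimated is

$$\ell_\phi(\theta)=\log\frac{z(\theta)}{z(\theta_0)}+\log\frac{1+P_\theta\phi}{1+P_{\theta_0}\phi}.\tag{4}$$

A *procedure* with $n\ge1$ draws works as follows. At step $i$ it chooses a density $q_i$, measurably in the earlier draws and in an independent randomization. It receives a draw $X_i$ from the density proportional to $q_i(1+\phi)$. After $n$ steps it reports any function $\hat\ell$ on $\Theta$. The procedure is *$\epsilon$-accurate* if

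$$\Pr\nolimits_\phi\big(|\hat\ell(\theta)-\ell_\phi(\theta)|\le\epsilon\big)\ge\tfrac34\qquad\text{for every }\theta\in\Theta\text{ and every }\phi .$$

It is a *mixture procedure* if every $q_i$ is a mixture. Choosing $q_i=f_\theta$ yields a draw from the true model at $\theta$. So pooling separate samples and applying reverse logistic regression is a mixture procedure, however the parameter values and sample sizes are chosen. By *reweighting $q$* we mean the procedure that takes every $q_i=q$ and reports (1).

**Theorem 2** *There is an absolute constant $C$ with the following property. Suppose that Condition A holds, that $0<\epsilon\le10^{-4}$, and that some procedure with $n$ draws is $\epsilon$-accurate.*

*(a) In any family there is a finite mixture $g$ of targets such that reweighting $g$ is $C\epsilon$-accurate whenever the number of draws is at least $n/\epsilon+\epsilon^{-2}$.*

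*(b) In a one-parameter exponential family the same holds with $n+\epsilon^{-2}$ in place of $n/\epsilon+\epsilon^{-2}$.*

The term $\epsilon^{-2}$ matters only when all the targets are close together. If some target is at total variation distance $\tau\ge5\epsilon$ from $P_{\theta_0}$, then every $\epsilon$-accurate procedure has $n\ge\tau^2/(25\epsilon^2)$, as noted after Lemma 5.

The appendix also shows, after Lemma 4, that for any density $q$ and $0<\epsilon\le1$,

$$\text{reweighting } q\text{ is }\epsilon\text{-accurate when }n\ge4\cdot10^4\,V(q)/\epsilon^2 .\tag{5}$$

Combining this with (a), under Condition A mixtures never need more than $O(V_*/\epsilon^3)$ draws for small $\epsilon$. The next section shows that they can need that many.

## 3 Examples

One construction shows that both Theorem 1 and Theorem 2(a) are sharp. Let $d$ be 1 or 2, let $\sigma_r$ be the uniform distribution on $\{x\in\mathbb R^d:|x|=r\}$, and put

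$$I(r)=\int e^{x_1}\,\sigma_r(dx).$$

This is $\cosh r$ when $d=1$ and the modified Bessel function of order zero when $d=2$. The *ring family* is the exponential family with $t(x)=x$ and

$$\mu=\delta_0+\frac{b}{I(r)}\,\sigma_r+\frac{\gamma}{I(R)}\,\sigma_R,\qquad 0<r<R,\quad 0<b,\gamma\le1 .\tag{6}$$

When $|\theta|=1$, the origin, the inner ring and the outer ring have probabilities in the ratio $1:b:\gamma$. We take $\gamma$ so small that the outer ring hardly matters to the targets. Its purpose is to absorb the probability when $|\theta|$ is increased beyond 1, so that no distribution in the model gives the inner ring much more weight than the targets do.

With $d=1$ there are five points, and these families give the sharpness in Theorem 1. With $d=2$ the loss is unbounded.

**Theorem 3** *There are absolute constants $C,c,\epsilon_0>0$ such that, for every $W\ge1$ and $0<\epsilon\le\epsilon_0$, there is a two-parameter ring family with the following properties when $\Theta$ is the closed unit disc and $\theta_0=0$.*

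*(a) Some density $q$ has $V(q)\le CW$. Hence reweighting $q$ is $\epsilon$-accurate with $O(W/\epsilon^2)$ draws.*

*(b) Every $\epsilon$-accurate mixture procedure uses at least $cW/\epsilon^3$ draws.*

Since $W$ is arbitrary, the factor $1/\epsilon$ in Theorem 2(a) has the right order for all $n$ of order $\epsilon^{-2}$ or larger. By (5), these families also have $V_{\rm mix}/V_*$ at least a constant times $1/\epsilon$. Thus (3) fails for two parameters with any constant.

The mechanism is as follows. The inner ring consists of about $m=\sqrt r$ arcs, and a target with $|\theta|=1$ puts probability about $b$ on one of them. If $b$ is a large multiple of $\epsilon$, each arc must have a fair chance of being visited. A mixture reaches the ring with probability $O(b)$, so this takes order $m/b$ draws. A distribution that gives the ring a third of its mass has second moments of order $1+b^2m$. The theorem corresponds to $m=W/b^2$.

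### 3.1 Generalized Hyperbolic Distributions

The ring family depends on $\epsilon$. This is unavoidable when $t$ and $\Theta$ are bounded, because the importance weights of a fixed mixture are then bounded. With an unbounded statistic, a single classical family can have different rates of convergence for mixtures and for other distributions.

Write $\asymp$ for equality up to positive constant factors. Let $t(x)=x$ on $\mathbb R^2$, and let $\mu$ have Lebesgue density $\omega(|x|)$, where

$$\omega(r)\asymp e^{-r}(1+r)^{-3/2-a}.\tag{7}$$

The choice $\omega(r)=s^{-1-a}K_{1+a}(s)$, with $s=\sqrt{1+r^2}$ and $K$ the modified Bessel function of the second kind, satisfies (7). It gives the bivariate generalized hyperbolic family of index $-a$ (Barndorff-Nielsen, 1977), with $\theta$ as the skewness parameter. The case $a=1/2$ is the normal inverse Gaussian family.

**Theorem 4** *Suppose (7) holds with $1/4<a\le1/2$. Then $\Lambda$ is the closed unit disc. Take $\Theta=\Lambda$ and $\theta_0=0$.*

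*(a) The density $q\propto I(2|x|)^{1/2}$ has $V(q)<\infty$, so reweighting $q$ is $\epsilon$-accurate with $O(\epsilon^{-2})$ draws.*

*(b) Every mixture $g$ has $V(g)=\infty$.*

*(c) As $\epsilon\to0$, the least number of draws of an $\epsilon$-accurate mixture procedure has exact order*

$$\epsilon^{-1-1/(2a)}\quad\text{if }a<\tfrac12,\qquad\qquad \epsilon^{-2}\log(1/\epsilon)\quad\text{if }a=\tfrac12 .$$

*This order is attained by reweighting the uniform mixture over $|\theta|=1$. The implied constants depend on $\omega$.*

## 4 Discussion

For one-parameter exponential families the results support Geyer's recommendation. In his Ising model with the level parameter set to zero, for any lattice size and any bounded range of the dependence parameter, a search among all sampling distributions can improve the worst-case effective sample size of mixtures by less than 3.04 percent. Adaptive sampling and other estimators gain only constant factors, in the sense of Theorem 2(b).

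For two parameters there is no such guarantee, and the failure cannot be repaired by improving reverse logistic regression. Theorem 3 applies to every estimator and every choice of components. Within the model of Section 2.2, the only remedy is to sample outside the mixtures. This need not call for special knowledge of the model. The density in Theorem 4(a) is the root mean square of the $h_\theta$ over the unit circle, and the mixture in Theorem 4(c) is their arithmetic mean. The Hastings algorithm can be applied to either.

The results have three limitations. First, they count exact draws and say nothing about how fast a Markov chain mixes. Second, the upper bounds concern a mixture designed from $\mu$ and sampled as one distribution. Pooling separate samples may cost more, and for that scheme only the lower bounds are asserted. Third, the examples show what can happen with two parameters. We do not claim that the two-parameter Ising model is among the bad cases.

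## A Proofs

We use two standard facts.

*Zeros of exponential polynomials* (Pólya and Szegő, 1976, Part Five, Problems 75 and 77). A nonzero function $\sum_jp_j(x)e^{\theta_jx}$, with distinct real $\theta_j$ and real polynomials $p_j$ of degree less than $m_j$, has at most $\sum_jm_j-1$ real zeros, counted with multiplicity. If the $p_j$ are constants, the number of real zeros is at most the number of sign changes of the coefficients, ordered by exponent. The latter is Descartes' rule.

*The minimax theorem* (Fan, Glicksberg and Hoffman, 1957). If $u_1,\dots,u_m$ are finite convex functions on a convex set, then $\inf_g\max_ju_j(g)=\max_\pi\inf_g\sum_j\pi_ju_j(g)$, where $\pi$ ranges over probability vectors.

### A.1 One Parameter

A *positive sum* with $k$ terms is a function $\sum_{j=1}^kc_je^{\theta_jx}$ on $\mathbb R$ with $c_j>0$ and $\theta_1<\dots<\theta_k$. The density (2) is the square root of a positive sum evaluated at $t(x)$. The plan is to approximate any such square root within a factor $\sqrt2$, and then to convert this into a bound on second moments.

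The first lemma is an alternation property of a familiar kind (see Braess, 1986). We prove the version needed.

**Lemma 1** *Let $X,Y\subset\mathbb R$ be finite and nonempty, with $\min Y<\min X$ and $\max Y>\max X$, and let $F>0$ on $X\cup Y$. Among positive sums $g$ with $g\ge F$ on $X$, there is one that minimizes $\lambda=\max_Yg/F$. If it has $k$ terms and $\lambda\ne1$, there are points*

$$y_0<x_1<y_1<\dots<x_k<y_k$$

*with $x_i\in X$, $y_i\in Y$, $g(x_i)=F(x_i)$ and $g(y_i)=\lambda F(y_i)$.*

*Proof.* By Carathéodory's theorem, a minimizing sequence may be taken to have at most $|X\cup Y|$ terms. Pass to a subsequence along which the number of terms is constant and the values of each term at $\min Y$ and $\max Y$ converge. If both limits are positive, the term converges to an exponential. Otherwise it tends to zero on $X$, where its values are weighted geometric means of those two, and it can be dropped. What remains is a minimizer $g=\sum_{j\le k}c_je^{\theta_jx}$.

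Let $X'=\{x\in X:g(x)=F(x)\}$ and $Y'=\{y\in Y:g(y)=\lambda F(y)\}$. These sets are disjoint because $\lambda\neq1$. The points of $X'$ separate $Y'$ into blocks, and we must show that there are at least $k+1$ blocks. If not, $Y'$ is covered by exactly $k$ bounded open intervals whose closures are disjoint and miss $X'$. Superfluous intervals can be placed to the right of $Y$.

Choose $\theta_{k+1}>\theta_k$. Counting dimensions, there is a nonzero function

$$u(x)=\sum_{j\le k}(\alpha_j+\beta_jx)e^{\theta_jx}+\alpha_{k+1}e^{\theta_{k+1}x}$$

that vanishes at the $2k$ endpoints. By the bound on zeros, $\alpha_{k+1}\ne0$, these zeros are simple, and there are no others. Taking $\alpha_{k+1}>0$, we have $u<0$ on $Y'$ and $u>0$ on $X'$. For small $s>0$,

$$\sum_{j\le k}(c_j+s\alpha_j)e^{(\theta_j+s\beta_j/c_j)x}+s\alpha_{k+1}e^{\theta_{k+1}x}$$

is a positive sum equal to $g+su+O(s^2)$ on $X\cup Y$. It is feasible and has smaller $\lambda$, a contradiction. ∎

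Approximation within a constant factor by series with positive coefficients goes back to Erdős and Kővári (1956). The next lemma gives the constant for square roots.

**Lemma 2** *If $L$ is a positive sum with exponents in $[2\alpha,2\beta]$, there is a finite measure $\rho$ on $[\alpha,\beta]$ such that*

$$\sqrt{L(x)}\le\int e^{\theta x}\rho(d\theta)\le\sqrt{2L(x)},\qquad x\in\mathbb R .\tag{8}$$

*Proof.* We first obtain (8) on a finite set $X$. Let $Y$ be $X$ together with one point on either side of it. Apply Lemma 1 with $F=\sqrt L$, and let $g=\sum_{j\le k}c_je^{\theta_jx}$ be the minimizer. Suppose $\lambda>\sqrt2$. Then there are points $y_0<x_1<\dots<x_k<y_k$ with

$$L(x_i)=g(x_i)^2,\qquad L(y_i)<\tfrac12g(y_i)^2 .$$

Apply Lemma 1 again, now to the sets $\{x_i\}$ and $\{y_i\}$ and the function $g^2$. Since $L$ is feasible, the minimum is less than $1/2$. The minimizer has at most $k$ terms, because only $k$ points $x_i$ are available for the alternation. Multiplying it by a number slightly greater than 1 gives a positive sum $L_0$, with at most $k$ terms, such that

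$$L_0(x_i)>g(x_i)^2,\qquad L_0(y_i)<\tfrac12g(y_i)^2 .$$

For $0\le j<k$ write $g=A_j+B_j$, where $A_j$ consists of the first $j$ terms. Since

$$\tfrac12g^2\le A_j^2+B_j^2\le g^2,$$

the function $L_0-A_j^2-B_j^2$ is positive at each $x_i$ and negative at each $y_i$. It therefore has at least $2k$ zeros, and by Descartes' rule its coefficients change sign at least $2k$ times. Positive coefficients can occur only at exponents of $L_0$. It follows that $L_0$ has exactly $k$ exponents $s_1<\dots<s_k$, and that $A_j^2+B_j^2$ has an exponent in each of the $k+1$ open intervals into which they divide the line.

Taking $j=0$ gives $s_1>2\theta_1$ and $s_k<2\theta_k$. Now let $j$ be the largest index with $s_j\ge2\theta_j$. Then $1\le j<k$ and

$$2\theta_j\le s_j<s_{j+1}<2\theta_{j+1}.$$

The exponents of $A_j^2$ are at most $2\theta_j$, and those of $B_j^2$ are at least $2\theta_{j+1}$. None lies in $(s_j,s_{j+1})$, which is a contradiction. Hence $\lambda\le\sqrt2$.

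Let $X$ increase to the rationals. The Laplace transforms of the resulting measures stay bounded at each rational point. So the measures have bounded mass, are tight, and integrate $e^{\theta x}$ uniformly for every $x$. A weak limit point $\rho$ satisfies (8) on the rationals, and by continuity everywhere. Letting $x\to\pm\infty$ in the upper bound shows that $\rho$ is concentrated on $[\alpha,\beta]$. ∎

**Lemma 3** *In the ring family (6), every mixture gives the set $\{|x|=r\}$ odds at most $b\gamma^{-r/R}$.*

*Proof.* A bound on odds is equivalent to a bound on probability, so it suffices to treat a single $P_\theta$. Put $s=|\theta|$, $y=I(sr)/I(r)$ and $y'=I(sR)/I(R)$. The odds are $by/(1+\gamma y')$, and the claim is clear if $y\le\gamma^{-r/R}$. Otherwise $y>1$, so $s>1$. By the convexity of $\log I$,

$$\log y'=R\int_1^s(\log I)'(uR)\,du\ \ge\ R\int_1^s(\log I)'(ur)\,du=\frac Rr\log y .$$

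The odds are then at most $by^{1-R/r}/\gamma\le b\gamma^{-r/R}$. ∎

**Proof of Theorem 1.** First let $\Theta$ be finite, with convex hull $[\alpha,\beta]$, and index the targets by $j$. Fix $q$. Targets with $v_j(q)=\infty$ can be ignored. For a probability vector $\pi$ on the others, put

$$F=\Big(\sum_j\pi_jf_j^2/v_j(q)\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, $(\int F\,d\mu)^2\le\int F^2/q\,d\mu=1$. Lemma 2 gives $G(x)=\int e^{\theta t(x)}\rho(d\theta)$ with $F\le G\le\sqrt2F$. Since $[\alpha,\beta]\subset\Lambda$, the density $g=G/\int G\,d\mu$ is a mixture.

We now use the argument behind the Kantorovich inequality. From $(G-F)(\sqrt2F-G)\ge0$ we get

$$G+\sqrt2\,F^2/G\le(1+\sqrt2)F .$$

Integrating and applying the inequality of arithmetic and geometric means gives

$$\sum_j\pi_j\frac{v_j(g)}{v_j(q)}=\int G\,d\mu\int\frac{F^2}{G}\,d\mu\le\kappa\Big(\int F\,d\mu\Big)^2\le\kappa .$$

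Blending $g$ with a small proportion of the uniform mixture of the targets makes every $v_j(g)$ finite and increases the left side by a factor arbitrarily close to 1. Each $v_j$ is convex on the set of mixtures for which all are finite. The minimax theorem therefore gives a mixture with $\max_jv_j(g)/v_j(q)\le\kappa+\eta$.

For general $\Theta$, apply this to the set $\Theta_0$ of Condition A. Convexity of the square gives $V(g)\le(1+\eta)^2\max_{\Theta_0}v_\theta(g)$, and (3) follows on letting $\eta\to0$.

For sharpness take (6) with $d=1$, $b=1/\sqrt2$, $\gamma=1/r$ and $R=r^2$. Let $\Theta=\{-1,1\}$ and $F=[(f_1^2+f_{-1}^2)/2]^{1/2}$. As $r\to\infty$, the masses that $P_{\pm1}$ gives to $0$ and to $\pm r$ tend to $1/(1+b)$ and $b/(1+b)$. Hence the integrals of $F$ over $\{|x|=r\}$ and over its complement both tend to $1/(1+b)$. Taking $q\propto F$ and using symmetry,

$$V_*\le\Big(\int F\,d\mu\Big)^2\to\frac4{(1+b)^2}.$$

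If a mixture $g$ gives $\{|x|=r\}$ probability $p$, the Cauchy–Schwarz inequality on this set and on its complement gives

$$V(g)\ge\int\frac{F^2}{g}\,d\mu\ge\frac{1-o(1)}{(1+b)^2}\Big(\frac1p+\frac1{1-p}\Big).$$

By Lemma 3, $p\le b/(1+b)+o(1)$ uniformly in $g$, and $b/(1+b)<1/2$. Thus $\liminf V_{\rm mix}/V_*\ge(1+b)^2/(4b)=\kappa$. ∎

### A.2 Arbitrary Procedures

For an integrable function $G\ge0$, put

$$|G|=\int G\,d\mu,\qquad D_\theta(G)=\int\frac{f_\theta^2}{f_\theta+G}\,d\mu,\qquad D(G)=\sup_{\theta\in\Theta}D_\theta(G).$$

The functional $D_\theta$ is convex and decreasing in $G$, and $D(Tq)\le V(q)/T$ for $T>0$. The next two lemmas show that it governs the sample size. The first is a truncation argument of the kind used for a single target by Chatterjee and Diaconis (2018) and Block and Shetty (2026). The second is a two-point argument in the manner of Donoho and Liu (1991).

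**Lemma 4** *If $D(G)\le\delta\le1/100$ and $n\ge|G|/\delta$, then reweighting $G/|G|$ with $n$ draws is $200\delta$-accurate.*

*Proof.* The draws have density $G(1+\phi)/S$, where $S=\int G(1+\phi)\,d\mu\le2|G|$. Put $a_\theta=1+P_\theta\phi\ge1$, and for a draw $X$ put

$$U=\frac{Sf_\theta(X)}{G(X)},\qquad U'=\frac{Sf_\theta(X)}{f_\theta(X)+G(X)} .$$

Then $U'\le U$, $\;a_\theta-2\delta\le EU'\le EU\le a_\theta$, and $EU'^2\le4|G|\delta$. So the sample mean $\bar U_\theta$ satisfies

$$E|\bar U_\theta-a_\theta|\le4\delta+\sqrt{4|G|\delta/n}\le6\delta .$$

With probability at least $7/8$ we have $|\bar U_\theta/a_\theta-1|\le48\delta<1/2$, and then $|\log(\bar U_\theta/a_\theta)|\le96\delta$. The same holds for $\theta_0$. By (1) and (4), the error of $\hat\ell(\theta)$ is the difference of these two logarithms. ∎

Taking $\delta=\epsilon/200$ and $G=V(q)q/\delta$ proves (5).

**Lemma 5** *If a procedure with $n$ draws is $\epsilon$-accurate, there is a density $q$ such that*

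$$G=6\big(\epsilon nq+\epsilon^{-1}f_{\theta_0}\big)\tag{9}$$

*satisfies $D(G)\le6\epsilon$. For a mixture procedure, $q$ is a mixture.*

*Proof.* Let $q=n^{-1}\sum_iE_0q_i$, where $E_0$ is expectation when $\phi=0$. This is a mixture if each $q_i$ is. Given the past, the Kullback–Leibler divergence of the law of $X_i$ under $0$ from its law under $\phi$ is

$$\log\Big(1+\int\phi q_i\,d\mu\Big)-\int\log(1+\phi)\,q_i\,d\mu\le\frac12\int\phi^2q_i\,d\mu .$$

By the chain rule, the divergence for the whole run is at most $\frac n2\int\phi^2q\,d\mu$.

Suppose $n\int\phi^2q\,d\mu<1$. By Pinsker's inequality the two laws of the run are at total variation distance less than $1/2$. The events $|\hat\ell(\theta)-\ell_0(\theta)|\le\epsilon$ and $|\hat\ell(\theta)-\ell_\phi(\theta)|\le\epsilon$ each have probability at least $3/4$ under the corresponding law, so they intersect. Hence $|\ell_\phi(\theta)-\ell_0(\theta)|\le2\epsilon$. Since $\log(1+u)$ has slope at least $1/2$ on $[0,1]$, we have shown that

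$$n\int\phi^2q\,d\mu<1\quad\Longrightarrow\quad|P_\theta\phi-P_{\theta_0}\phi|\le4\epsilon\ \text{ for all }\theta\in\Theta .\tag{10}$$

Now suppose $\Delta=D_\theta(G)>6\epsilon$ for some target, and take

$$\phi=\frac{6\epsilon}{\Delta}\cdot\frac{f_\theta}{f_\theta+G}.$$

Then $0\le\phi\le1$, $P_\theta\phi=6\epsilon$, and $\int\phi^2G\,d\mu\le36\epsilon^2/\Delta<6\epsilon$. By (9), the last inequality gives both $n\int\phi^2q\,d\mu<1$ and $P_{\theta_0}\phi^2<\epsilon^2$. So (10) yields $P_\theta\phi\le5\epsilon$, a contradiction. ∎

For the remark after Theorem 2, apply (10) to $\phi=(5\epsilon/\tau)1_A$, where $P_\theta(A)-P_{\theta_0}(A)=\tau$.

**Proof of Theorem 2.** Let $q$ and $G$ be as in Lemma 5. Take $\Theta_0$ from Condition A with $\eta=1$, and index it by $j$.

(a) For a mixture $g$ with components in $\Theta_0$, put $G_g=6(ng+\epsilon^{-1}f_{\theta_0})$. Given a probability vector $\pi$, consider $g=\sum_j\pi_jf_j$ and the set $B=\{g<\epsilon q\}$. Off $B$ we have $G_g\ge G$, so

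$$\sum_j\pi_jD_j(G_g)\le6\epsilon+\sum_j\pi_jP_j(B)=6\epsilon+\int_Bg\,d\mu\le7\epsilon .$$

By the minimax theorem, some $g$ has $D_j(G_g)\le8\epsilon$ for every $j$. The function $u\mapsto u^2/(u+G_g)$ is increasing and convex, and it at most quadruples when $u$ doubles. Hence $D(G_g)\le32\epsilon$. Since $|G_g|/(32\epsilon)\le n/\epsilon+\epsilon^{-2}$, Lemma 4 applies to the mixture $G_g/|G_g|$.

(b) Consider the interquartile intervals

$$H_j=\{s:P_j(t\le s)\ge\tfrac14\text{ and }P_j(t\ge s)\ge\tfrac14\}.$$

They are compact, and $P_j(t\in H_j)\ge1/2$. Select the interval with the smallest right endpoint, remove as one group all intervals containing that endpoint, and repeat. This produces $M$ groups, each with a common point, and $M$ disjoint selected intervals.

For one of the selected intervals, the integral of $G$ over $\{t\in H_j\}$ is at most $|G|/M$. The Cauchy–Schwarz inequality on that set gives

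$$6\epsilon\ge D_j(G)\ge\frac{1/4}{1+|G|/M}.$$

As $\epsilon\le1/48$, it follows that $M\le48\epsilon|G|=288(\epsilon^2n+1)$.

Consider one group, with extreme parameter values $\theta_-$ and $\theta_+$. Subtracting a constant from $t$ does not change the densities, so assume its common point is $0$. For $\theta_-\le\theta\le\theta_+$,

$$z(\theta)\ge\int_{t\le0}e^{\theta_+t}\,d\mu\ge\tfrac14z(\theta_+).$$

Hence $f_\theta\le4f_{\theta_+}$ on $\{t\ge0\}$. In the same way $f_\theta\le4f_{\theta_-}$ on $\{t\le0\}$.

Let $g$ be the equally weighted mixture of the $2M$ extreme members of the groups, counted with repetition. Then $f_\theta\le8Mg$ for $\theta\in\Theta_0$, and so $f_\theta\le16Mg$ for $\theta\in\Theta$. With $T=M/(5\epsilon)$ we get $D(Tg)\le16M/T=80\epsilon$ and

$$\frac{T}{80\epsilon}=\frac{M}{400\epsilon^2}\le n+\epsilon^{-2}.$$

Lemma 4 completes the proof. ∎

### A.3 Two Parameters

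Here $d=2$, and $I(r)\asymp e^r(1+r)^{-1/2}$ uniformly in $r\ge0$. On the circle $|x|=r$ let $w(x)=e^{x_1}/I(r)$. Uniformly in $r,T>0$,

$$J(r,T):=\int\frac{w^2}{w+T}\,d\sigma_r\asymp\min\Big\{1,\frac{\sqrt{1+r}}{T}\Big\}.\tag{11}$$

For the lower bound, $w\asymp\sqrt{1+r}$ on the arc of angular half-width $(1+r)^{-1/2}$ about the positive first axis. The upper bound uses only $\int w\,d\sigma_r\le1$ and $w=O(\sqrt{1+r})$. It therefore holds also with $e^{\langle\theta,x\rangle}/I(r)$ in place of $w$, for any $|\theta|\le1$.

In both examples $\mu$ is invariant under rotation and $\Theta$ contains the unit circle. Let $e_1=(1,0)$, and let $\bar G$ be the average of $G$ over rotations. Jensen's inequality gives

$$D(G)\ge\int D_\theta(G)\,\sigma_1(d\theta)\ge D_{e_1}(\bar G).\tag{12}$$

**Proof of Theorem 3.** In (6) take

$$b=A\epsilon,\qquad r=W^2/b^4,\qquad\gamma=1/r,\qquad R=r\log r,$$

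where $A$ is an absolute constant fixed below. We take $\epsilon_0$ small enough that $b\le1/2$. Then $r\ge16$, $R>r$ and $\gamma^{-r/R}=e$.

(a) Let $q$ be the density of $(\delta_0+\sigma_r+\sigma_R)/3$ with respect to $\mu$. Since $z(\theta)\ge1$, for $|\theta|\le1$ we have

$$v_\theta(q)\le3\Big(1+b^2\frac{I(2r)}{I(r)^2}+\gamma^2\frac{I(2R)}{I(R)^2}\Big)=O\big(1+b^2\sqrt r+\gamma^2\sqrt R\big)=O(W).$$

The bound on the number of draws follows from (5).

(b) Suppose a mixture procedure with $n$ draws is $\epsilon$-accurate. Lemma 5 gives a multiple $G$ of a mixture with $D(G)\le6\epsilon$ and mass $T=6(\epsilon n+\epsilon^{-1})$. By Lemma 3, the integral of $G$ over the inner ring is at most $ebT$. That ring has $\mu$-measure $b/I(r)$, so $\bar G\le eTI(r)$ on it.

Put $Z=z(e_1)=1+b+\gamma\le2$. Keeping only the inner ring in (12) and using (11),

$$6\epsilon\ge\frac bZ\,J(r,eZT)\ge c_1b\min\{1,\sqrt r/T\},$$

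where $c_1>0$ is absolute and does not depend on $A$. Choose $A=7/c_1$. Then $T>\sqrt r=W/(A\epsilon)^2$, which means

$$n>\frac{W}{6A^2\epsilon^3}-\frac1{\epsilon^2}.$$

If $\epsilon_0\le1/(12A^2)$, the right side is at least $W/(12A^2\epsilon^3)$. ∎

**Proof of Theorem 4.** Define a finite measure on $(0,\infty)$ by

$$\nu(dr)=2\pi r\,\omega(r)I(r)\,dr\asymp r(1+r)^{-2-a}\,dr .$$

Then $z(\theta)=\int I(|\theta|r)/I(r)\,\nu(dr)$. This is finite exactly when $|\theta|\le1$, and in that case $0<z(0)\le z(\theta)\le z(e_1)$.

(a) Let $F(x)=I(2|x|)^{1/2}$. Since $a>1/4$,

$$\int F\,d\mu\asymp\int(1+r)^{1/4}\,\nu(dr)<\infty .$$

The average of $h_\theta^2$ over the circle through $x$ is at most $F(x)^2$. Hence $q=F/\int F\,d\mu$ satisfies $v_\theta(q)\le z(0)^{-2}(\int F\,d\mu)^2$ for all $\theta\in\Theta$. Now apply (5).

(b) Put $\Psi(T)=\int J(r,T)\,\nu(dr)$. Using (11) and splitting the integral at $r=T^2$, we find for $T\ge2$ that

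$$\Psi(T)\asymp T^{-2a}\quad(a<\tfrac12),\qquad\qquad\Psi(T)\asymp T^{-1}\log T\quad(a=\tfrac12).\tag{13}$$

The rotational average of any $f_\theta$, and hence of any mixture $g$, is at most $I(|x|)/z(0)$. So (11) and (12) give

$$D(Tg)\ge c_2\Psi(T)\qquad\text{for every mixture }g,\tag{14}$$

with $c_2>0$ depending only on $\omega$. Therefore $V(g)\ge TD(Tg)\ge c_2T\Psi(T)$, which tends to infinity with $T$.

(c) If a mixture procedure with $n$ draws is $\epsilon$-accurate, Lemma 5 and (14) give $c_2\Psi(T)\le6\epsilon$ for $T=6(\epsilon n+\epsilon^{-1})$. By (13), $T$ is at least a constant times $\epsilon^{-1/(2a)}$ when $a<1/2$, and at least a constant times $\epsilon^{-1}\log(1/\epsilon)$ when $a=1/2$. Both are of larger order than $\epsilon^{-1}$, so the lower bound on $n$ follows.

The uniform mixture over the unit circle is $g=I(|x|)/z(e_1)$. The upper bound in (11), in its form for all $|\theta|\le1$, gives $D(Tg)=O(\Psi(T))$. Thus $D(Tg)\le\epsilon/200$ for some $T$ of the order just stated. By Lemma 4, reweighting $g$ is $\epsilon$-accurate once $n\ge200T/\epsilon$. ∎
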